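\documentclass[twocolumn,letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[mathscr]{euscript}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\m}{\textup{m}}
\newcommand{\win}[1]{\langle #1\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\allowdisplaybreaks
\begin{document}

\title{Exact controller synthesis from one noisy trajectory\\ with sensor bounds near the noise floor}
\author{Claude}
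\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study state-feedback design for an unknown linear system from one input-state trajectory whose measurement errors obey an energy bound.
Each state error enters two consecutive data equations, and the available linear matrix inequality (LMI) is known to be exact only after this coupling is discarded.
We prove that discarding it loses nothing when the sensor bound is close to a noise floor of the data, which is certified by an eigenvalue test on a Hankel matrix.
Suppose that the plant is controllable, that the data have a positive definite floor and a signal-to-noise margin, and that the sensor bound exceeds the floor by a sufficiently small fraction.
Then the systems consistent with the trajectory form exactly a matrix ellipsoid, and the LMI is necessary and sufficient for stabilizing them with a common quadratic Lyapunov function.
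The bound on the input errors need not be tight.
For each candidate system the admissible fraction is explicit, and its inverse dependence on the steering energy is optimal.
If a process disturbance raises the floor to the sensor bound, controllability is not needed.
Long open-loop experiments with white Gaussian errors and excitation have a floor near the actual sensor noise level, with high probability.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that one trajectory of an unknown discrete-time linear system has been recorded through inaccurate sensors and actuators, and that a stabilizing state feedback is to be computed from it.
A bound on the measurement errors determines a set of systems that could have produced the record.
A guarantee for the plant has to hold for this whole set, so the best possible design rests on an exact description of it.

For process disturbances with an energy bound and sufficiently exciting data, the set is a matrix ellipsoid, and one linear matrix inequality (LMI) decides whether it can be quadratically stabilized \cite{slemma,petersen}.
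Measurement errors bring two further difficulties.
They multiply the unknown parameters, and they overlap: the error on the state at time $k$ appears in the equations at times $k-1$ and $k$.
Bisoffi, Li, De Persis and Monshizadeh \cite{source} removed the first difficulty by a matrix elimination result.
They set the second aside \cite[Remark~1]{source}, and let the two occurrences of each error vary independently.
Their LMI is therefore exact for a superset of the systems consistent with a trajectory.
When it is infeasible, one does not know whether the data are inadequate or the superset is too large.

One would expect the superset to be strictly larger, because the overlap imposes a number of constraints that grows with the length of the record.
We show that, when the sensor bound is close to the noise visible in the data, the two sets can be equal.
The reason is that such noise can be redistributed along trajectories of a candidate system, and this freedom suffices to meet all the overlap constraints within the energy bound.

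\emph{Related literature.}
Sufficient conditions for stabilization from noisy state measurements were given in \cite{formulas}.
The elimination approach of \cite{source} was extended to input-output data in \cite{io}, and to more general perturbations and to performance objectives in \cite{ks}.
The necessary and sufficient conditions in \cite{source,io,ks} concern errors without overlap constraints.
For structured perturbations, which include Hankel-structured ones, \cite{ks,ks2} obtain sufficient conditions by outer approximation.
The overlap is retained in the sum-of-squares hierarchies of \cite{miller,miller2}, whose size grows quickly with the relaxation degree.
In set-membership identification, the corresponding nonconvex sets are enclosed by convex relaxations \cite{casini,cerone}.
We know of no earlier condition under which these sets are matrix ellipsoids.

Several ingredients of our proofs are classical.
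The elimination result of \cite{source} is a matrix form of Douglas' lemma \cite{douglas}.
Subtracting a white spectrum from that of the data is the idea of the dynamic Frisch scheme \cite{frisch,soderstrom}, and we carry it out on a finite record by averaging along antidiagonals, as in \cite{cadzow}.
Shifted trajectories are superposed in the fundamental lemma \cite{willems} and in the lossless S-procedure of \cite{mt}.

\emph{Contribution.}
Proposition~\ref{prop:elim} is a matrix elimination result that respects the overlap, under a noise floor condition on the measured data.
Theorem~\ref{thm:main} deduces that the two sets coincide for controllable plants, given a positive definite floor, a signal-to-noise margin and a sensor bound sufficiently close to the floor.
The LMI of \cite{source} is then necessary and sufficient for quadratic stabilization from one trajectory.
Theorem~\ref{thm:dist} allows a process disturbance, and needs no controllability when the floor reaches the sensor bound.
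Both theorems are deterministic and hold for finite records.
Corollaries~\ref{cor:white} and \ref{cor:dist} apply them to white Gaussian errors, and Remark~\ref{rem:io} treats input-output data.
Section~\ref{sec:examples} shows that closeness to the floor cannot be dispensed with.

\section{Preliminaries}

\subsection{Notation}

We write $|v|$ for the Euclidean norm, $\|Q\|$ for the spectral norm, $Q^\dagger$ for the pseudoinverse, and $|v|_G:=(v^\top Gv)^{1/2}$ for $G\succeq0$.
Parentheses stack column vectors.
For a zero-mean random vector $a$, $\cov a:=\Ex\,aa^\top$.
If each of $p$ random vectors has covariance at most $cI$, their stack has covariance at most $pcI$.
We use the following result.

\begin{fact}[{\cite{douglas}, \cite[Prop.~1]{source}}]
\label{fact:douglas}
For $G\succeq0$, we have $RR^\top\preceq FGF^\top$ if and only if $R=FE$ for some $E$ with $EE^\top\preceq G$.
\end{fact}

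\subsection{Windows and noise floors}

Consider sequences with $q$ scalar channels, and assign to channel $c$ an integer lag $\nu_c\ge0$.
Let $\nu:=\max_c\nu_c\ge1$.
The \emph{window} $\win{e}(k)$ of a sequence $e$ stacks the samples $e_c(k),\dots,e_c(k+\nu_c)$ of all channels.
Let $J_0$ delete from a window the newest sample of each channel, and let $J_1$ delete the oldest.
A sequence $\epsilon$ consists of the windows of some $e$ if and only if
\begin{equation}
\label{structured}
J_1\epsilon(k)=J_0\epsilon(k+1)
\end{equation}
whenever both sides are defined.
We then call $\epsilon$ \emph{structured}.
The same term applies to matrix-valued sequences, and to a matrix $[\epsilon(0)\ \cdots\ \epsilon(T-1)]$.

For a record $w^\m$, define
\[
D:=\bmat{\win{w^\m}(0)&\cdots&\win{w^\m}(T-1)},
\]
and let $\mathcal H_M$ be the Hankel matrix with columns $(w^\m(t),\dots,w^\m(t+M-1))$, $t=0,\dots,T-M$.

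\begin{definition}
\label{def:floor}
A matrix $\Sigma\succeq0$ is a \emph{noise floor of order $\ell$} if, for some integer $M$ with $2\ell<M\le T$,
\begin{equation}
\label{floor}
\mathcal H_M\mathcal H_M^\top\succeq\Big(\frac{M-\ell}{M-2\ell}\Big)^2 I_M\otimes\Sigma .
\end{equation}
\end{definition}

Let $\bar\Sigma$ be the covariance of one window of a white sequence with covariance $\Sigma$.
For $\ell\ge\nu$, a principal submatrix of \eqref{floor} gives $DD^\top\succeq\bar\Sigma$.
The next lemma extracts from the record a sequence that behaves like a white component of it.

\begin{lemma}
\label{lem:extract}
Let $\Sigma$ be a noise floor of order $\ell$.
There is a sequence $e^\circ$, zero outside $[\ell,T-1-\ell]$, such that
\begin{subequations}
\begin{align}
&\sum_k e^\circ(k)w^\m(k+i)^\top=
\begin{cases}\Sigma,&i=0,\\0,&0<|i|\le\ell,\end{cases}\label{ext:a}\\
&\sum_k\Big|\sum_{i=0}^{\ell}a_i^\top e^\circ(k+i)\Big|^2\le\sum_{i=0}^{\ell}|a_i|_\Sigma^2\label{ext:b}
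\end{align}
\end{subequations}
for all $a_0,\dots,a_\ell\in\real^q$.
\end{lemma}

\begin{proof}
Put $\gamma:=(M-\ell)/(M-2\ell)$.
By Fact~\ref{fact:douglas}, $\gamma I_M\otimes\Sigma^{1/2}=\mathcal H_MU$ with $\|U\|\le1$.
The matrix $\Phi:=\gamma^{-1}(I_M\otimes\Sigma^{1/2})U^\top$ satisfies
\begin{equation}
\label{Phi}
\Phi\mathcal H_M^\top=I_M\otimes\Sigma,\qquad
\Phi\Phi^\top\preceq\gamma^{-2}I_M\otimes\Sigma .
\end{equation}
Let $\phi_j(t)\in\real^q$, $j=0,\dots,M-1$, be the blocks of column $t$ of $\Phi$, set to zero for $t\notin[0,T-M]$.
Define
\[
e^\circ(k):=\frac1{M-2\ell}\sum_{j=\ell}^{M-1-\ell}\phi_j(k-j).
\]
This sequence has the stated support.
The left side of \eqref{ext:a} is the average of the blocks $(j,j+i)$ of $\Phi\mathcal H_M^\top$, which proves \eqref{ext:a}.
Grouping terms by $p=j-i$ gives
\[
\sum_{i=0}^{\ell} a_i^\top e^\circ(k+i)=\frac1{M-2\ell}\sum_{p=0}^{M-1-\ell}\sum_i a_i^\top\phi_{p+i}(k-p),
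\]
where the inner sum is over $0\le i\le\ell$ with $\ell\le p+i\le M-1-\ell$.
By \eqref{Phi}, each of the $M-\ell$ inner sums has, as a sequence in $k$, Euclidean norm at most $\gamma^{-1}(\sum_i|a_i|^2_\Sigma)^{1/2}$.
The triangle inequality yields \eqref{ext:b}.
\end{proof}

\subsection{Structured matrix elimination result}

Let $F$ be a matrix acting on windows.
A \emph{steering sequence} for $F$ with horizon $N\ge1$ is a structured sequence of matrices $L_j$, $j\in\mathbb Z$, that vanishes outside $[-N,N-1]$ and satisfies
\[
FL_j=0\ \text{ for all }j,\qquad J_0L_0=I .
\]
Its columns are trajectories that go from rest to rest through prescribed values of the overlapping samples.
Its \emph{energy} is $\kappa^2:=\sum_j\|L_j\|^2$.

\begin{proposition}
\label{prop:elim}
Let $\Sigma$ be a noise floor of order $\ell$, and let $\Delta:=\Theta-\bar\Sigma\succeq0$.
Suppose that one of the following holds.
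\begin{itemize}
\item[(i)] $\ell\ge\nu$ and $J_0\Delta=J_1\Delta=0$.
\item[(ii)] $\Sigma=I$; $F$ has a steering sequence with horizon $N$ and energy $\kappa^2$; $\ell\ge4N+\nu$; $\Delta\preceq\beta I$; $J_i\Delta J_i^\top\preceq\delta I$ for $i=0,1$; and
\begin{equation}
\label{small}
40N^2\kappa^2\,\delta\,(1+N\beta)\le1 .
\end{equation}
\end{itemize}
Then
\begin{subequations}
\begin{equation}
\label{elim:a}
FDD^\top F^\top\preceq F\Theta F^\top
\end{equation}
if and only if there is a structured matrix $E$ such that
\begin{equation}
\label{elim:b}
FE=FD,\qquad EE^\top\preceq\Theta .
\end{equation}
\end{subequations}
\end{proposition}

\begin{proof}
Clearly \eqref{elim:b} implies \eqref{elim:a}.
Assume \eqref{elim:a}, and put $N:=0$ in case (i).
Let $\rho(k):=F\win{w^\m}(k)$ for $0\le k<T$ and $\rho(k):=0$ otherwise.
It suffices to construct a structured sequence $\epsilon$ on $\mathbb Z$ with $F\epsilon=\rho$ and $\sum_k\epsilon(k)\epsilon(k)^\top\preceq\Theta$, and to restrict it to $0\le k<T$.

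\emph{Step 1: a covariance that dominates the data.}
Take $e^\circ$ from Lemma~\ref{lem:extract}.
Let $z(k)$ stack $e^\circ(k+i)$ for $-2N\le i\le2N+\nu$ and $\rho(k+j)$ for $|j|\le2N$.
In the matrix $\sum_kz(k)z(k)^\top$, replace the principal submatrix belonging to $e^\circ$ by $I\otimes\Sigma$.
By \eqref{ext:b}, this can only increase the matrix.
The result is therefore the covariance of a zero-mean random vector $\hat z$, with components $\hat e(i)$ and $\hat\rho(j)$, and for every matrix $Q$,
\begin{equation}
\label{transfer}
\sum_kQz(k)z(k)^\top Q^\top\preceq\cov(Q\hat z).
\end{equation}
For a time-invariant linear expression in $(e^\circ,\rho)$, a hat will denote the same expression in $(\hat e,\hat\rho)$.

By construction, $\hat e$ is white with covariance $\Sigma$, and
\[
\Ex\,\hat e(i)\hat\rho(j)^\top=\sum_ke^\circ(k)\rho(k+j-i)^\top .
\]
If $e^\circ(k)\ne0$, then $0\le k+j-i\le T-1-\nu$, and every sample in window $k+j-i$ is within distance $\ell$ of $k$.
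So \eqref{ext:a} gives $\Ex\,\hat e(i)\hat\rho(j)^\top=\Ex\,\hat e(i)\win{\hat e}(j)^\top F^\top$.
Define $s:=\rho-F\win{e^\circ}$.
We have shown that every $\hat s(j)$ is uncorrelated with every $\hat e(i)$.
Hence, by \eqref{elim:a},
\begin{equation}
\label{covs}
\cov\hat s(j)=F(DD^\top-\bar\Sigma)F^\top\preceq F\Delta F^\top .
\end{equation}

\emph{Step 2: an unstructured solution.}
Let $X:=\Delta F^\top(F\Delta F^\top)^\dagger$ and $\zeta:=Xs$.
By \eqref{covs}, $(I-FX)\hat s(0)$ has zero covariance, so \eqref{transfer} gives $F\zeta=s$.
Also by \eqref{covs}, $\cov\hat\zeta(j)\preceq\Delta$.

In case (i) we have $J_0\zeta=J_1\zeta=0$, so $\epsilon:=\win{e^\circ}+\zeta$ is structured.
It satisfies $F\epsilon=\rho$ and $\cov\hat\epsilon(0)\preceq\bar\Sigma+\Delta=\Theta$, and \eqref{transfer} completes the proof.
From now on we consider case (ii), and sums over $i$ or $j$ run from $-N$ to $N-1$.

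\emph{Step 3: restoring the structure.}
For a vector- or matrix-valued sequence $f$, define
\begin{align*}
f^{[j]}(k)&:=\begin{cases}J_1f(k-1-j),&j\ge0,\\J_0f(k-j),&j<0,\end{cases}\\
(\mathcal Pf)(k)&:=f(k)+\sum_jL_jf^{[j]}(k).
\end{align*}
If $f$ is an impulse of value $a$ at time $0$, then $\mathcal Pf$ is
\[
\dots,\ L_{-2}J_0a,\ L_{-1}J_0a,\ a,\ L_0J_1a,\ L_1J_1a,\ \dots
\]
This sequence is structured because $J_1L_{-1}=J_0L_0=I$.
By superposition, $\mathcal Pf$ is always structured, and $F\mathcal Pf=Ff$.

Let $C_j:=\Ex\,\hat\zeta(0)\hat\zeta^{[j]}(0)^\top$ for $-N\le j<N$, and $C_j:=0$ otherwise.
Since $\cov\hat\zeta^{[j]}(0)\preceq\delta I$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{Cbounds}
\|C_j\|\le\sqrt{\beta\delta},\qquad\|J_0C_j\|\le\delta,\qquad\|J_1C_j\|\le\delta .
\end{equation}
With the block rows $\mathbf L:=[L_{-N}\ \cdots\ L_{N-1}]$ and $\mathbf C:=[C_{-N}\ \cdots\ C_{N-1}]$, we obtain
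\begin{equation}
\label{covP}
\cov(\mathcal P\hat\zeta)(0)\preceq\Delta+\mathbf C\mathbf L^\top+\mathbf L\mathbf C^\top+2N\delta\,\mathbf L\mathbf L^\top .
\end{equation}
It remains to compensate for the last three terms.

\emph{Step 4: a correction correlated with the white component.}
Put $\tau:=1/(4N\kappa^2)$ and $t:=\tau-2N\delta$, which is nonnegative by \eqref{small}.
The sequence
\[
\Psi_j:=-(\mathcal PC)_j-tL_j,\qquad-N\le j<N,
\]
is structured.
Its block row is
\begin{equation}
\label{Psi}
\boldsymbol\Psi=-\mathbf C-\mathbf L(\mathbf R+tI),
\end{equation}
where block $(i,j)$ of $\mathbf R$ is $C^{[i]}(j)$.
By \eqref{Cbounds}, each block has norm at most $\delta$, so $\|\mathbf R\|\le2N\delta$.
Since $\sum_i\|L_i\|\le\sqrt{2N}\kappa$, Minkowski's inequality gives
\begin{align}
\mu:=\sum_j\|\Psi_j\|^2&\le\big(\sqrt{2N\beta\delta}+2N\delta\kappa+t\kappa\big)^2\notag\\
&\le4N\beta\delta+2\kappa^2\tau^2 .\label{mu}
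\end{align}

Write $\Psi_j=\win{\psi}(j)$ for a matrix-valued sequence $\psi$, where the rows that occur in none of these windows are set to zero.
Define
\[
g(k):=\sum_{p=-N}^{N-1+\nu}\psi(p)^\top e^\circ(k+p),\quad
v(k):=\sum_jL_jg(k-j).
\]
The sequence $v$ is structured and $Fv=0$.
Since $\hat e$ is white with identity covariance,
\[
\Ex\,\win{\hat e}(0)\hat g(-j)^\top=\Psi_j,\quad
\cov\hat g(-j)=\sum_p\psi(p)^\top\psi(p).
\]
The last matrix is at most $\sum_j\Psi_j^\top\Psi_j\preceq\mu I$, because every nonzero row of $\psi$ occurs in some $\Psi_j$.
Therefore
\begin{equation}
\label{covV}
\cov\big(\win{\hat e}(0)+\hat v(0)\big)\preceq I+\boldsymbol\Psi\mathbf L^\top+\mathbf L\boldsymbol\Psi^\top+2N\mu\,\mathbf L\mathbf L^\top .
\end{equation}

\emph{Step 5: the energy bound.}
Set $\epsilon:=\win{e^\circ}+v+\mathcal P\zeta$.
This sequence is structured, $F\epsilon=\rho$, and $\epsilon(k)$ is a fixed linear function of $z(k)$.
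The random vectors in \eqref{covP} and \eqref{covV} are uncorrelated by Step~1.
Adding the two bounds and using \eqref{Psi}, the terms in $\mathbf C$ cancel:
\[
\cov\hat\epsilon(0)\preceq\Theta+(6N\delta-2t+2N\mu)\,\mathbf L\mathbf L^\top .
\]
By \eqref{mu} and $4N\kappa^2\tau=1$, the scalar in parentheses is at most
\[
10N\delta+8N^2\beta\delta-\frac1{4N\kappa^2},
\]
which is nonpositive by \eqref{small}.
Now apply \eqref{transfer}.
\end{proof}

Without the word ``structured'', the equivalence is Fact~\ref{fact:douglas}.
Under (i) or (ii), the constraints \eqref{structured} can thus be added at no cost.

\section{Problem formulation}
\label{sec:problem}

Consider the plant
\begin{equation}
\label{plant}
x^+=A^\star x+B^\star u,
\end{equation}
where $x\in\real^n$, $u\in\real^m$ and $Z^\star:=[A^\star\ B^\star]$ is unknown.
One experiment provides
\begin{align*}
x^\m(k)&=x(k)+e_x(k),&&k=0,\dots,T,\\
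u^\m(k)&=u(k)+e_u(k),&&k=0,\dots,T-1 .
\end{align*}
Set $w^\m:=(x^\m,u^\m)$, with lag $1$ for the state channels and lag $0$ for the input channels.
The error windows are then $(e_x(k+1),e_x(k),e_u(k))$, and $J_1=[I\ 0\ 0]$, $J_0=[0\ I\ 0]$.
As in \cite{source}, the matrix $E^\star$ of the actual error windows is known to satisfy
\begin{equation}
\label{energy}
E^\star E^{\star\top}\preceq\Theta .
\end{equation}

For $Z=[A\ B]$, let $F_Z:=[I\ \,{-A}\ \,{-B}]$.
The systems having a trajectory that explains the record within this bound form the set
\begin{align*}
\mathcal S:=\{Z:\ &F_ZE=F_ZD,\ EE^\top\preceq\Theta\\
&\text{for some structured }E\}.
\end{align*}
Dropping the structure and using Fact~\ref{fact:douglas} gives the set of \cite{source},
\[
\mathcal C:=\{Z:\ F_ZDD^\top F_Z^\top\preceq F_Z\Theta F_Z^\top\}.
\]
Thus $Z^\star\in\mathcal S\subseteq\mathcal C$.

\begin{problem}
\label{probl}
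Decide whether there are $K$ and $P\succ0$ such that
\begin{equation}
\label{lyap}
(A+BK)P(A+BK)^\top-P\prec0
\end{equation}
for all $[A\ B]\in\mathcal S$, and find them if they exist.
\end{problem}

With $\mathcal C$ in place of $\mathcal S$, the answer is known.
Partition
\begin{equation}
\label{ABC}
DD^\top-\Theta=:\bmat{\mathscr C&-\mathscr B\\-\mathscr B^\top&\mathscr A},\qquad\mathscr C\in\real^{n\times n}.
\end{equation}

\begin{fact}[{\cite[Lemma~1, Thm.~1]{source}}]
\label{fact:lmi}
Let $\mathscr A\succ0$ and $\mathcal C\ne\emptyset$.
Then $\mathcal C$ is the matrix ellipsoid $\{Z:(Z-\mathscr Z)\mathscr A(Z-\mathscr Z)^\top\preceq\mathscr Q\}$, where $\mathscr Z:=-\mathscr B\mathscr A^{-1}$ and $\mathscr Q:=\mathscr B\mathscr A^{-1}\mathscr B^\top-\mathscr C$.
There are $K$ and $P\succ0$ satisfying \eqref{lyap} on $\mathcal C$ if and only if there are $Y$ and $P\succ0$ with
\begin{equation}
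\label{lmi}
\bmat{-P-\mathscr C&0&\mathscr B\\0&-P&\smat{P&Y^\top}\\\mathscr B^\top&\smat{P\\Y}&-\mathscr A}\prec0 .
\end{equation}
In that case $K=YP^{-1}$ is such a gain.
\end{fact}

\section{Controller design for measurement errors}
\label{sec:design}

Suppose that the data have a noise floor $\diag(\Sigma_x,\Sigma_u)\succ0$.
The change of coordinates $x\mapsto\Sigma_x^{-1/2}x$, $u\mapsto\Sigma_u^{-1/2}u$ preserves Problem~\ref{probl} and turns the floor into the identity.
We state the next assumption in these coordinates.

\begin{assumption}
\label{ass:floor}
The identity is a noise floor of order $4n+1$.
Moreover, $I\preceq\Theta\preceq(1+\beta)I$ and $J_i\Theta J_i^\top\preceq(1+\delta)I$ for $i=0,1$.
\end{assumption}

The assumption involves only the record and the bound.
The number $\delta$ is the relative excess of the sensor bound over the floor.
The number $\beta$ also covers the input errors, and is allowed to be large.

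For a controllable pair $Z=[A\ B]$, let $\kappa(Z)^2$ be the least energy of a steering sequence for $F_Z$ with horizon $n$.
One such sequence is obtained by driving the state from zero to each unit vector in $n$ steps, and back to zero in $n$ steps, with inputs of minimum norm.
It depends continuously on $Z$, so $\kappa$ is bounded on compact sets of controllable pairs.

\begin{theorem}
\label{thm:main}
The following statements hold.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:floor}, a controllable $Z$ with
\begin{equation}
\label{pointwise}
40n^2\kappa(Z)^2\,\delta\,(1+n\beta)\le1
\end{equation}
belongs to $\mathcal S$ if and only if it belongs to $\mathcal C$.
\item[(b)] For every controllable $Z_0$ and all $\alpha,\beta>0$ there is $\delta_0>0$, depending only on $Z_0$, $\alpha$ and $\beta$, with this property.
If Assumption~\ref{ass:floor} holds with $\delta\le\delta_0$, $Z_0\in\mathcal C$ and $\mathscr A\succeq\alpha I$, then
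\[
\mathcal S=\mathcal C .
\]
Problem~\ref{probl} then has a solution if and only if \eqref{lmi} is feasible, and $K=YP^{-1}$ solves it.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (a) is Proposition~\ref{prop:elim}(ii) with $F=F_Z$, $N=n$ and $\nu=1$.
For (b), we show that $\kappa$ is bounded on $\mathcal C$, uniformly in the data, once $\delta$ is small.

Let $G:=DD^\top-I\succeq0$ and $\Delta:=\Theta-I\succeq0$.
Take $Z=[A\ B]\in\mathcal C$ and $y\in\real^n$, and set
\[
r:=F_Z^\top y,\qquad r_0:=F_{Z_0}^\top y,\qquad p:=r-r_0 .
\]
Membership in $\mathcal C$ gives $|r|_G\le|r|_\Delta$ and $|r_0|_G\le|r_0|_\Delta$.
Hence
\[
|p|_G\le|r|_\Delta+|r_0|_\Delta\le|p|_\Delta+2\min\{|r|_\Delta,|r_0|_\Delta\}.
\]
The first $n$ entries of $p$ vanish, so \eqref{ABC} gives $|p|_G^2\ge|p|_\Delta^2+\alpha|p|^2$.
Since $|p|_\Delta\le\sqrt\beta\,|p|$, it follows that
\[
|p|_G-|p|_\Delta\ge\big(\sqrt{\alpha+\beta}-\sqrt\beta\,\big)|p| .
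\]
With $c:=2/(\sqrt{\alpha+\beta}-\sqrt\beta)$, we conclude that $|p|\le c\min\{|r|_\Delta,|r_0|_\Delta\}$.
Bounding $|r_0|_\Delta$ by $\sqrt\beta\,|r_0|$, and $|r|_\Delta$ block by block, we find
\begin{subequations}
\label{Kdelta}
\begin{align}
\|Z-Z_0\|&\le c\sqrt\beta\,\|F_{Z_0}\|,\\
|(Z-Z_0)^\top y|&\le c\sqrt\delta\,\big(|y|+|A^\top y|\big)+c\sqrt\beta\,|B^\top y|\label{Kdelta:b}
\end{align}
\end{subequations}
for all $y$.
Let $\mathcal K_\delta$ be the set of all $Z$ satisfying \eqref{Kdelta}.
It contains $\mathcal C$, is compact, and does not depend on the data.
As $\delta\downarrow0$, these sets decrease to $\mathcal K_0$.

Every $Z\in\mathcal K_0$ is controllable.
Otherwise there is a nonzero complex $y$ with $y^\top B=0$ and $y^\top A=\lambda y^\top$.
Applying \eqref{Kdelta:b} with $\delta=0$ to the real and imaginary parts of $y$ gives $y^\top Z_0=y^\top Z$.
Then $Z_0$ fails the Hautus test, a contradiction.

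Controllable pairs form an open set, so by compactness they contain $\mathcal K_{\delta_1}$ for some $\delta_1>0$.
Let $\bar\kappa$ bound $\kappa$ on $\mathcal K_{\delta_1}$, and put
\[
\delta_0:=\min\Big\{\delta_1,\ \frac1{40n^2\bar\kappa^2(1+n\beta)}\Big\}.
\]
For $\delta\le\delta_0$, statement (a) applies to every $Z\in\mathcal C$.
Thus $\mathcal S=\mathcal C$, and Fact~\ref{fact:lmi} gives the rest.
\end{proof}

In (b), $Z_0$ can be the plant or the center $\mathscr Z$, if controllable.
The threshold $\delta_0$ does not depend on $T$, and $\mathcal C$ need not be small, since $\beta$ is arbitrary.
Because the sets themselves coincide, any condition that is exact on $\mathcal C$ for another control objective is also exact on $\mathcal S$.

We next show that white errors produce a floor, whatever signal they are added to.

\begin{lemma}
\label{lem:random}
Let $w^\m=\tilde w+V^{1/2}\omega$ with $V\succeq0$.
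Suppose that the vectors $\omega(k)\in\real^q$ are i.i.d.\ and independent of $\tilde w$, with zero mean, identity covariance, and entries whose fourth moments are at most $\mu_4$.
Let $\eta\in(0,1)$, $\ell\ge1$ and $M:=\lceil5\ell/\eta\rceil$.
Then $(1-\eta)TV$ is a noise floor of order $\ell$ with probability at least $1-42\mu_4q^2M^2/(\eta^2T)$.
\end{lemma}

\begin{proof}
We may assume $M\le\eta T/6$, since otherwise the bound is trivial.
Let $\Omega$ be the depth-$M$ Hankel matrix of $\omega$.
Let $\Pi$ be the orthogonal projector onto the row space of the Hankel matrix of $\tilde w$, and let $S:=I_M\otimes V^{1/2}$.
Then
\[
\mathcal H_M\mathcal H_M^\top\succeq\mathcal H_M(I-\Pi)\mathcal H_M^\top=S(\Omega\Omega^\top-\Omega\Pi\Omega^\top)S .
\]
Each entry of $\Omega\Omega^\top-(T-M+1)I$ is a sum of at most $T$ uncorrelated zero-mean terms with variance at most $\mu_4$.
So the norm of this matrix exceeds $\eta T/6$ with probability at most $36\mu_4q^2M^2/(\eta^2T)$.
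The projector $\Pi$ is independent of $\Omega$ and has rank at most $qM$, whence $\Ex\operatorname{tr}(\Omega\Pi\Omega^\top)\le q^2M^2$.
So $\|\Omega\Pi\Omega^\top\|$ exceeds $\eta T/6$ with probability at most $6q^2M^2/(\eta T)$.
Outside these two events, $\mathcal H_M\mathcal H_M^\top\succeq(1-\eta/2)T\,I_M\otimes V$.
Since $(M-2\ell)^2/(M-\ell)^2\ge1-\eta/2$ and $(1-\eta/2)^2\ge1-\eta$, \eqref{floor} follows.
\end{proof}

\begin{corollary}
\label{cor:white}
Let $(A^\star,B^\star)$ be controllable.
Let $e_x$ and $e_u$ be independent white Gaussian sequences with covariances $V_x,V_u\succ0$.
Suppose that either
\begin{itemize}
\item[(a)] the errors are independent of $(x,u)$; or
\item[(b)] $x(0)$ is deterministic, and the commanded input $u^\m$ is white Gaussian with covariance $V_0\succ0$ and independent of the errors.
\end{itemize}
Fix $\alpha>0$ and any $\bar V_u\succ V_u$.
There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$ and
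\[
\Theta=T\diag\big((1+\eta)V_x,\ (1+\eta)V_x,\ \bar V_u\big),
\]
the following holds with probability $1-O(1/T)$: the bound \eqref{energy} is valid, and $\mathscr A\succeq\alpha TI$ implies $\mathcal S=\mathcal C$.
\end{corollary}

\begin{proof}
Chebyshev's inequality gives \eqref{energy}.
In case (a), Lemma~\ref{lem:random} applies with $V=\diag(V_x,V_u)$.
In case (b), the sequence $u^\m(k)-\Ex[u^\m(k)\,|\,u(k)]$ is white Gaussian and independent of $u$, hence of $x$.
Its covariance is $\tilde V_u:=(V_0^{-1}+V_u^{-1})^{-1}\preceq V_u$, so the lemma applies with $V=\diag(V_x,\tilde V_u)$.

Now normalize the floor $(1-\eta)TV$.
The normalized plant depends on neither $\eta$ nor $T$.
For $\eta\le1/2$, the number $\beta$ and a positive lower bound on the normalized $\mathscr A$ can also be chosen independently of $\eta$ and $T$.
Since $\delta=2\eta/(1-\eta)$, Theorem~\ref{thm:main}(b) applies for small $\eta$.
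\end{proof}

Case (a) is the classical errors-in-variables model.
Case (b) is the experiment of \cite{source}, in which the actuator errors drive the plant.
Neither requires $A^\star$ to be Schur.

\begin{remark}
\label{rem:io}
Proposition~\ref{prop:elim} also covers input-output models
$y(k+\nu)=\sum_{i=0}^{\nu-1}\big(A_iy(k+i)+B_iu(k+i)\big)$.
Give the outputs lag $\nu$ and the inputs lag $\nu-1$, and write the model as $F\epsilon=0$.
Suppose that $R(z):=[z^\nu I-\sum_iA_iz^i\ \ {-\sum_iB_iz^i}]$ has full row rank for all $z\in\mathbb C$.
We claim that $F$ has a steering sequence.

On $\ker F$, the vector $J_1\epsilon$ is a linear function of $J_0\epsilon$ and the newest input, and these two are free.
This defines a state-space system.
Its Hautus test fails only if $a^\top(J_1-\lambda J_0)=b^\top F$ for some complex $\lambda$, $b$ and $a\ne0$.
Identifying coefficient rows with polynomial rows, this reads $(z-\lambda)a(z)=b^\top R(z)$.
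Setting $z=\lambda$ gives $b=0$, and then $a=0$.
So the system is controllable, which proves the claim.

If condition (ii) holds for every model in the unstructured set of \cite{io}, that set therefore equals the structured one.
Under the signal-to-noise assumption of \cite{io}, the LMI in \cite[Lemma~6]{io} is then exact for one trajectory.
For $\nu>1$ the input samples overlap too, so $\delta$ must also bound the excess in the input channels.\hfill$\triangleleft$
\end{remark}

\section{Controller design with a process disturbance}
\label{sec:dist}

Replace \eqref{plant} by $x^+=A^\star x+B^\star u+d$.
Suppose that the error windows $E$ and the disturbance matrix $E_d=[d(0)\ \cdots\ d(T-1)]$ obey the joint bound
\begin{equation}
\label{joint}
\smat{E\\E_d}\smat{E\\E_d}^\top\preceq\diag(\Theta_x,\Theta_x,\Theta_u,\Theta_d)
\end{equation}
with positive semidefinite blocks.
The choice $\Theta_u=0$ describes exact inputs.
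Let $\mathcal S_d$ be the set of all $Z$ such that $F_Z(D-E)=E_d$ for some structured $E$ and some $E_d$ satisfying \eqref{joint}.

\begin{theorem}
\label{thm:dist}
Suppose that, for some $M$ with $3\le M\le T$,
\begin{equation}
\label{floor_dist}
\mathcal H_M\mathcal H_M^\top\succeq\Big(\frac{M-1}{M-2}\Big)^2I_M\otimes\diag(\Theta_x,0).
\end{equation}
Define $\mathcal C$ and \eqref{ABC} with $\Theta:=\diag(\Theta_x+\Theta_d,\Theta_x,\Theta_u)$.
Then $\mathcal S_d=\mathcal C$.
If also $\mathscr A\succ0$, there are $K$ and $P\succ0$ satisfying \eqref{lyap} on $\mathcal S_d$ if and only if \eqref{lmi} is feasible.
\end{theorem}

\begin{proof}
Append to the record $n$ channels with lag $0$ and value zero.
By \eqref{floor_dist}, the extended record has the noise floor $\diag(\Theta_x,0,0)$ of order $1$.
For the bound \eqref{joint}, we then have $\Delta=\diag(0,0,\Theta_u,\Theta_d)$, so $J_0\Delta=J_1\Delta=0$.
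Proposition~\ref{prop:elim}(i) with $F=[F_Z\ I]$ shows that $Z\in\mathcal S_d$ if and only if
\[
F_ZDD^\top F_Z^\top\preceq F_Z\diag(\Theta_x,\Theta_x,\Theta_u)F_Z^\top+\Theta_d .
\]
The right side equals $F_Z\Theta F_Z^\top$.
Thus $\mathcal S_d=\mathcal C$, and Fact~\ref{fact:lmi} applies.
\end{proof}

Condition \eqref{floor_dist} involves neither the plant nor $\Theta_u$ and $\Theta_d$.
A white disturbance makes it hold for an explicit range of sensor bounds.

\begin{corollary}
\label{cor:dist}
Let $d$, $e_x$ and $(x(0),u,e_u)$ be mutually independent.
Let $d$ and $e_x$ be white Gaussian with covariances $V_d\succeq\sigma^2I$ and $V_x\succeq0$.
Let $\Theta_x=T\bar V_x$, where $\bar V_x$ is fixed and
\[
\bar V_x\prec V_x+\frac{\sigma^2}{(1+\|A^\star\|)^2}I .
\]
Then \eqref{floor_dist} holds, and so $\mathcal S_d=\mathcal C$, with probability $1-O(1/T)$.
\end{corollary}

\begin{proof}
The contribution of $d$ to $(x(1),\dots,x(T))$ is $\mathcal T^{-1}(d(0),\dots,d(T-1))$, where $\mathcal T$ is block bidiagonal with blocks $I$ and $-A^\star$.
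Its covariance is at least $\gamma^2I$, with $\gamma:=\sigma/(1+\|A^\star\|)$.
In distribution, it is therefore the sum of a white Gaussian sequence with covariance $\gamma^2I$ and an independent sequence.
Apply Lemma~\ref{lem:random} to the record from time $1$ on, with $V=\diag(V_x+\gamma^2I,0)$, $\ell=1$ and a sufficiently small fixed $\eta$.
A floor of this shorter record is a floor of the full one.
\end{proof}

\section{Examples}
\label{sec:examples}

We give two scalar examples, with $Z=[a\ b]$.
In both, the errors are independent standard Gaussian variables, independent of the true trajectory, and $\Theta=(1+\eta)TI$.
All claims hold with probability tending to one as $T\to\infty$.

\emph{An exact threshold for weak excitation.}
Let $x^+=u$, where $u$ is white Gaussian with variance $\eta/\lambda$ and $\lambda\in(0,1)$ is fixed.
The ellipse $\mathcal C$ converges to
\[
a^2+(b-1)^2\le\lambda(1+a^2+b^2).
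\]
This is the disc with center $(0,(1-\lambda)^{-1})$ and squared radius $(1-\lambda)^{-2}-1$.
It does not depend on $\eta$ and does not meet the line $b=0$, so $\kappa$ is bounded near it.
For small $\eta$, Lemma~\ref{lem:random} and Theorem~\ref{thm:main}(a) give $\mathcal S=\mathcal C$.

If $\lambda<1-1/\sqrt2$, the radius is less than one and $K=0$ solves Problem~\ref{probl}.
If $\lambda>1-1/\sqrt2$, then $\mathcal S$ contains two systems $[\pm a\ \ b]$ with $a>1$, and no gain stabilizes both.
Thus no use of the overlap can move this threshold.

\emph{Failure farther from the floor.}
Let $x^+=x+hu$ with $0<h\le1/20$, and let $100h^2<\eta<1$.
Choose $z$ on the upper unit semicircle with $|z-1|=h$, and put $\xi:=(z-1)/h$.
The true trajectory is
\[
x(k)=20\operatorname{Re}z^k,\qquad u(k)=20\operatorname{Re}(\xi z^k).
\]
For $Z=[1\ b]$, we have $F_ZDD^\top F_Z^\top/T\to200(h-b)^2+2+b^2$.
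Hence $[1\ 0]$ and $[1\ h/2]$ belong to $\mathcal C$.
The first is not stabilizable, so \eqref{lmi} is infeasible.

Now let $[a\ b]\in\mathcal S$, with explaining trajectory $(x',u')$.
Define $\mathcal F(f):=\frac2T\sum_{k=0}^{T-1}f(k)z^{-k}$.
The actual errors have $\mathcal F(e)\to0$, and every admissible scalar error sequence has $|\mathcal F(e)|\le\sqrt{2(1+\eta)}+o(1)<2$.
So $|\mathcal F(x')-20|\le2$ and $|\mathcal F(u')-20\xi|\le2$.
The ratio $\xi':=\mathcal F(u')/\mathcal F(x')$ therefore satisfies $|\xi'-\xi|\le2/9$.
Applying $\mathcal F$ to the state equation, with boundary terms of order $T^{-1/2}$, gives
\[
1+h\xi=a+b\xi'+o(1)
\]
uniformly on $\mathcal S$.
Since $|\xi|=1$ and $\operatorname{Re}\xi=-h/2$, the imaginary and real parts yield
\[
0.8h<b<1.3h,\qquad|a-1|<0.4h .
\]
Thus $K=-1$ solves Problem~\ref{probl}, although the LMI is infeasible.

Moreover, $[1\ h/2]\in\mathcal C\setminus\mathcal S$, and this system has $\kappa^2=2+8/h^2$.
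Take $\eta=101h^2$ and the floor $(1-h^2)TI$.
Then $\beta=\delta\le103h^2$, so $\kappa^2\delta<10^3$, while $\kappa\to\infty$ as $h\to0$.
The factor $\kappa^2$ in \eqref{small} and \eqref{pointwise} therefore cannot be replaced by any function of smaller order.

\section{Conclusions}

We have given conditions under which the overlap of energy-bounded measurement errors along a trajectory excludes no system.
For a controllable plant, it suffices that the data have a positive definite noise floor and a signal-to-noise margin, and that the sensor bound be close enough to the floor.
With a process disturbance, it suffices that the floor reach the sensor bound.
Given the signal-to-noise condition $\mathscr A\succ0$, the consistent systems then form a matrix ellipsoid, and one LMI decides quadratic stabilization exactly.

The results do not cover instantaneous bounds, and they can fail for sensor bounds far above the floor.
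The threshold in Theorem~\ref{thm:main}(b) comes from a compactness argument, whereas \eqref{pointwise} is explicit.
The best dependence of \eqref{pointwise} on $n$ and $\beta$, and the floors produced by closed-loop experiments, remain to be determined.

\end{document}
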